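# Volume-Law Entanglement in Overlapping Convolutional Networks via Parity Checks

Claude

*Autonomous unpublished manuscript*

Levine, Sharir, Cohen and Shashua gave a lower bound on the entanglement supported by overlapping convolutional arithmetic circuits. For depth $L$ and kernel size $K\ge2$ in $d=1,2$ dimensions, a block of side $\alpha$ containing at most half the sites can have entropy $\Omega(\min\{\alpha^d,KL\alpha^{d-1}\})$. We give a short, self-contained proof in the same model, with shared weights, biases and zero padding. Each layer multiplies neighboring signs. The network then represents a uniform superposition of the solutions of a linear recurrence, whose entropy is found exactly by counting. Two channels per layer suffice for every local dimension $M\ge2$, and one suffices for qubits. A single choice of weights in $\{0,\pm1\}$ attains the bound for all such blocks at once.

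**Introduction.–** A variational representation of many-body wave-functions is useful only if it can carry the entanglement of the target state. Since neural networks were introduced for this purpose [1], their entanglement capacity has therefore been a basic question. Deng, Li and Das Sarma [2] constructed Restricted Boltzmann Machines (RBMs) on $N$ sites with volume-law entanglement and $O(N)$ nonzero parameters. More recently, Zha *et al.* [3] represented Motzkin states exactly in several architectures, including convolutional ones, by multiplying gates that test constraints.

For overlapping Convolutional Arithmetic Circuits (ConvACs), the central result is due to Levine, Sharir, Cohen and Shashua. It is Theorem 3 of [4], which became Theorem 1 of the journal version. It implies that $O(\sqrt N)$ parameters suffice for a volume law in two dimensions. This theorem and its variant with pooling are our subject. The results of [4] on recurrent and non-overlapping networks are separate and are not treated here.

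The only earlier proof we know of rests on a theorem of Sharir and Shashua [5] about a lattice cut in half. That argument designs a large kernel which pairs sites across the cut, reduces the matrix of amplitudes to a Kronecker product, and then simulates the large kernel by a stack of small ones. Ref. [4] outlines how to adapt it to a block. The outcome is a lower bound on the Schmidt rank. Since the logarithm of the rank bounds the entropy from above, an entropy bound also needs control of the Schmidt coefficients.

The proof below needs neither the pairing nor the simulation, and it computes the entropy directly. Its one observation is that a stack of small product kernels already computes a long parity check. The interior of that check is irrelevant, because its two end spins each appear exactly once.

The ingredients are classical. Repeated multiplication of neighboring signs is an additive cellular automaton [6], and solvability for either end variable is Hedlund's permutivity [7]. The entanglement of uniform superpositions over linear codes is well understood [8, 9]. Making the reduced state diagonal by letting the complement determine the subsystem is the device used for RBMs in [2], and switching off part of a kernel is used in [5]. Our contribution is to combine these ideas into a proof of the theorem of [4]. No result from these works is assumed.

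**Wave-functions of overlapping convolutional networks.–** Let $\Lambda=[H]^d$, where $[H]=\{1,\dots,H\}$ and $d\in\{1,2\}$, and let $N=H^d$. Each site $p$ holds a letter $s_p\in[M]$, which enters the network as the one-hot vector $h^0(p)=\hat e^{(s_p)}\in\mathbb R^M$. Let $I$ be a set of $K$ consecutive integers containing $0$. This covers both centered and corner-anchored kernels.

Layer $l\in[L]$ of an overlapping ConvAC [5] has $r_l$ channels and computes

$$h^l(p)=\bigodot_{u\in I^d}\Big(W^{l,u}\,h^{l-1}(p+u)+b^{l,u}\Big),\qquad p\in\Lambda. \tag{1}$$

Here $\odot$ is the entrywise product, and zero padding means that $h^l(p)=0$ for $p\notin\Lambda$ and all $l\ge0$. A global product pooling layer gives the output

$$y(s)=\prod_{p\in\Lambda}\big(w\cdot h^L(p)+b\big). \tag{2}$$

All parameters are real and independent of $p$. The model of [5] also permits position-dependent weights in (2), which we do not need. The biases belong to the definition in [5], although the journal version of [4] does not display them. Without them, zero padding would force $y\equiv0$ for $K\ge2$.

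The array $y(s)$ is the "dup-tensor" of [4], and the represented state is $|\psi\rangle\propto\sum_s y(s)|s\rangle$. For a partition $(A,B)$ of $\Lambda$, the entanglement entropy is $S(A)=-\operatorname{Tr}\rho_A\log_2\rho_A$, where $\rho_A$ is the normalized reduced state. A *block of side* $\alpha$ is an interval of $\alpha$ sites if $d=1$ and an $\alpha\times\alpha$ square if $d=2$, placed anywhere in $\Lambda$.

**Entanglement from parity checks.–** We obtain the following exact form of the bound.

**Theorem 1** *(proof in supplementary material) Consider the network (1)–(2) with $K\ge2$, $L\ge1$, $M\ge2$ and $r:=\min_l r_l\ge2$. Put*

$$m=\lfloor\log_2\min\{M,r\}\rfloor,\qquad D=\min\{L(K-1),\lceil H/7\rceil\}.$$

*There is a choice of parameters in $\{0,\pm1\}$ such that every block $A$ of side $\alpha$ with $|A|\le|B|$ satisfies*

$$S(A)=m\,\alpha^{d-1}\min\{\alpha,D\}\ \ge\ \frac m5\,\min\{\alpha^d,\,KL\,\alpha^{d-1}\}. \tag{3}$$

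*For $M=2$, the same holds with $m=1$ even if $r=1$.*

The argument in [4] ends with the rank bound $\min\{M,r\}^{\Omega(\min\{\alpha^d,KL\alpha^{d-1}\})}$, which is nontrivial only for $M,r\ge2$. Since $m\ge\frac12\log_2\min\{M,r\}$, Theorem 1 recovers this bound, including its dependence on width and local dimension.

The parameter count follows as well. Fix $K$, $M$ and a common width, and take $L=\lceil H/7\rceil$. Then every block in the theorem has $S(A)=\Omega(|A|)$. The network has $O(H)$ parameters, which is $O(\sqrt N)$ in two dimensions.

To see the mechanism, take spins $\sigma_p=\pm1$ on a chain and two layers that each multiply three neighbors. Away from the edges, the second layer outputs

$$\sigma_{p-2}\,\sigma_{p-1}^2\,\sigma_p^3\,\sigma_{p+1}^2\,\sigma_{p+2}=\sigma_{p-2}\,\sigma_p\,\sigma_{p+2},$$

and near the edges the padding makes it output $0$. Adding $1$ and multiplying over $p$ retains just the configurations with $\sigma_{p-2}\sigma_p\sigma_{p+2}=1$ throughout. Any four consecutive spins may be chosen freely, and they fix the whole chain. Hence a cut with four consecutive sites on each side carries exactly four bits of entanglement. Each further layer adds $K-1$ bits, as long as both sides have room.

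**Discussion.–** In this construction the factor $KL$ is, up to a constant, the order of the longest recurrence that the stacked kernels can test. When $H\ge7L(K-1)$, one fixed state obeys an exact volume law for $\alpha\le L(K-1)$ and an exact area law for the larger blocks with $|A|\le|B|$. The nonzero eigenvalues of $\rho_A$ are all equal, so (3) holds for every Rényi entropy. The one-layer case also yields the bound of [4] for networks with intermediate pooling (Theorem 2 below). Like the original result, these are statements about capacity. They do not say which other states the network represents, or which ones training will find.

---

[1] G. Carleo and M. Troyer, "Solving the quantum many-body problem with artificial neural networks," Science **355**, 602 (2017).

[2] D.-L. Deng, X. Li, and S. Das Sarma, "Quantum entanglement in neural network states," Phys. Rev. X **7**, 021021 (2017).

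[3] R. Zha, Y. Gu, C. Fan, J.-L. Chen, H.-J. Liao, and T. Xiang, "Exact neural-network representations of the Motzkin states," arXiv:2607.22522 (2026).

[4] Y. Levine, O. Sharir, N. Cohen, and A. Shashua, "Bridging many-body quantum physics and deep learning via tensor networks," arXiv:1803.09780 (2018). Journal version: "Quantum entanglement in deep learning architectures," Phys. Rev. Lett. **122**, 065301 (2019).

[5] O. Sharir and A. Shashua, "On the expressive power of overlapping architectures of deep learning," ICLR (2018), arXiv:1703.02065.

[6] O. Martin, A. M. Odlyzko, and S. Wolfram, "Algebraic properties of cellular automata," Commun. Math. Phys. **93**, 219 (1984).

[7] G. A. Hedlund, "Endomorphisms and automorphisms of the shift dynamical system," Math. Systems Theory **3**, 320 (1969).

[8] M. G. Parker and V. Rijmen, "The quantum entanglement of binary and bipolar sequences," arXiv:quant-ph/0107106 (2001).

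[9] D. Fattal, T. S. Cubitt, Y. Yamamoto, S. Bravyi, and I. L. Chuang, "Entanglement in the stabilizer formalism," arXiv:quant-ph/0406168 (2004).

## SUPPLEMENTARY MATERIAL

### A. Entanglement Scaling without Intermediate Pooling

A *row* is a line of $H$ sites along the first axis. For an integer $j$, we write $p+j$ for the point $p$ shifted by $j$ along that axis.

**Proof (of Theorem 1).** We first take $M=2$ and use one channel. Write the two letters as $\sigma_p=(1,-1)\cdot h^0(p)=\pm1$, so that $\sigma_p=0$ outside $\Lambda$.

*The weights.* Since $1\le D\le L(K-1)$, we can choose integer intervals $J_l$ with $0\in J_l\subseteq I$ and $\sum_l(|J_l|-1)=D$. Their sum $J=J_1+\dots+J_L$ is an interval of $D+1$ integers containing $0$.

In layer $l$, give the offsets $j\in J_l$ along the row weight $1$ and bias $0$, reading the weight as $(1,-1)$ when $l=1$. Give all other offsets weight $0$ and bias $1$. With $g^0(p)=\sigma_p$, the layers compute

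$$g^l(p)=\prod_{j\in J_l}g^{l-1}(p+j). \tag{4}$$

This identity also holds for $p\notin\Lambda$, where the left side and the factor $j=0$ both vanish. Iterating it gives

$$g^L(p)=\prod_{j_1\in J_1,\dots,\,j_L\in J_L}\sigma_{p+j_1+\dots+j_L}. \tag{5}$$

Every point of $p+J$ occurs in this product. Its two ends occur exactly once each, since reaching an end requires all the $j_l$ to be minimal, or all to be maximal.

Thus $g^L(p)=\pm1$ if $p+J\subseteq\Lambda$, and $g^L(p)=0$ otherwise. Take $w=b=1$, so that $y=\prod_{p\in\Lambda}(1+g^L(p))$. Then $y$ equals a fixed positive constant on the configurations satisfying

$$g^L(p)=1\quad\text{whenever }p+J\subseteq\Lambda, \tag{6}$$

and vanishes on all others.

*The state.* Condition (6) places one equation on each run of $D+1$ consecutive sites in a row. That equation determines either end spin from the other $D$. Assign any $D$ consecutive spins of a row arbitrarily, and extend outward one site at a time. Each new site completes exactly one new equation, which fixes its value. Therefore:

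> $(*)$ Every assignment to $D$ consecutive sites of a row extends to exactly one solution of (6) on that row.

In particular, the set $C$ of solutions on a row has $2^D$ elements, and $|\psi\rangle$ is the tensor product over rows of $2^{-D/2}\sum_{c\in C}|c\rangle$.

*The entropy.* Rows that miss $A$ contribute nothing, so consider one of the $\alpha^{d-1}$ rows that meet it. From $|A|\le|B|$ and $d\le2$ we get $H\ge\sqrt2\,\alpha$. The part of this row in $B$ consists of at most two intervals, and the longer has length at least

$$\frac{H-\alpha}{2}\ \ge\ \frac{1-1/\sqrt2}{2}\,H\ >\ \frac H7.$$

It therefore contains $D$ consecutive sites. By $(*)$, distinct elements of $C$ differ on $B$. Tracing out $B$ thus leaves a diagonal matrix, whose diagonal is the distribution of $c|_A$ for uniformly random $c\in C$.

If $\alpha\le D$, the row's $\alpha$ sites in $A$ lie within a run of $D$ sites, so by $(*)$ this distribution is uniform on $2^\alpha$ strings. If $\alpha\ge D$, they contain such a run, so it is uniform on $2^D$ strings. Summing over rows,

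$$S(A)=\alpha^{d-1}\min\{\alpha,D\}.$$

The inequality in (3) follows from $L(K-1)\ge KL/2$ and $H/7\ge\sqrt2\,\alpha/7>\alpha/5$. This proves the theorem for qubits.

*General $M$.* Label $2^m$ of the letters by the sign vectors $(\sigma^1,\dots,\sigma^m)$, and call the other letters unused. Take one channel for each subset $T\subseteq[m]$, and set any surplus channels to zero.

The input to channel $T$ is $\prod_{i\in T}\sigma^i_p$ on labeled letters, and $0$ on unused letters and outside $\Lambda$. This is a linear function of $h^0(p)$ with coefficients in $\{0,\pm1\}$, so it can be absorbed into the first layer. Let each channel $T\ne\emptyset$ follow (4). Let channel $\emptyset$ copy its value from layer to layer, using only the offset $0$. Finally, let $w$ sum the channels and set $b=0$.

If a site $p$ holds an unused letter, every channel vanishes at $p$, so $y=0$. Otherwise channel $T$ outputs $\prod_{i\in T}g_i^L(p)$ at each $p\in\Lambda$, where $g_i^L$ denotes (5) evaluated on the spins $\sigma^i$. Hence

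$$y=\prod_{p\in\Lambda}\ \sum_{T\subseteq[m]}\ \prod_{i\in T}g_i^L(p)=\prod_{i=1}^m\ \prod_{p\in\Lambda}\big(1+g_i^L(p)\big).$$

The state is a tensor product of $m$ copies of the qubit state, so its entropy is $m$ times as large. $\square$

*Remark.* One may prefer a global pooling layer without weights, followed by a linear output, so that $y=\sum_c w_c\prod_p h^L_c(p)$. For $L\ge2$, run the construction in the first $L-1$ layers and let layer $L$ apply the affine map in (2) at offset $0$. Since $(L-1)(K-1)\ge KL/4$, the lower bound in (3) is unchanged. For $L=1$ that variant is a sum of $r_1$ product states, so its entropy is at most $\log_2r_1$ for every $K$.

### B. Entanglement Scaling with Intermediate Pooling

As in [4, 5], a $2^d$ pooling layer is a layer of the form (1) whose windows have side $2$ and are placed with stride $2$. The next statement gives Theorem 4 of [4], which is Theorem 3 of the journal version.

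**Theorem 2** *Insert a $2^d$ pooling layer after each of the $L$ convolution layers, with $H$ divisible by $2^L$. Let $K,M\ge2$, let every layer have at least $r\ge2$ channels, and put $m=\lfloor\log_2\min\{M,r\}\rfloor$. There is a choice of parameters such that every block $A$ of side $\alpha$ with $|A|\le|B|$ satisfies*

$$S(A)\ \ge\ \frac m5\,\min\{\alpha^d,\,K\alpha^{d-1}\}.$$

**Proof.** Take the first convolution layer and the pair $(w,b)$ from Theorem 1 with $L=1$. Let the first pooling layer multiply the values $w\cdot h^1(p)+b$ over each window, storing the result in one channel. Let every later convolution layer copy this channel, and let every later pooling layer, including the global one, multiply it over each window. The output is $\prod_{p\in\Lambda}(w\cdot h^1(p)+b)$, which is the amplitude in Theorem 1 for $L=1$. $\square$
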